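# Following All Central Paths: The Worst-Case Complexity of Global Sum Rate Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally optimal power allocations in interference networks are usually computed by subdivision methods such as mixed monotonic programming (MMP). For $K$ users and tolerance $\eta$, the standard MMP bound can require $(K/\eta)^{\Omega(K)}$ boxes. We show that the problem is much easier than this. Consider a network with rational data, single-antenna transmitters, $M$ antennas per receiver, and interference treated as noise, and let $\mu=\min\{M,K\}$. We maximize the weighted sum rate or the global energy efficiency in expected time $(8\mu+8)^K$ times a polynomial in the input size and $\log(1/\eta)$. The algorithm is randomized, always correct, and uses polynomial memory. Its exponent is optimal for many antennas: under the randomized strong exponential time hypothesis, the weighted sum rate problem cannot be solved in time $\mu^{(1-\gamma)K}$ for any $\gamma>0$ if $M$ is a sufficiently large constant or $M=K$. The algorithm follows all complex branches of a central path and applies to objectives formed from logarithms of polynomials. The main step is to prove that a branch takes only polynomially many steps on average, however degenerate the instance is.

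## I. Introduction

Without interference, maximizing a weighted sum of rates is a convex problem. With interference, it is NP-hard even for single-antenna links [2]. Global solutions are nevertheless needed to judge the heuristics used in practice, and the cost of computing them limits the networks that can be studied.

The established solvers rest on monotonicity [3]. Polyblock methods have been developed for power control [4], multiantenna links [5], and energy efficiency [6]. Matthiesen, Hellings, Jorswieck, and Utschick [1] introduced mixed monotonic programming (MMP), whose tighter branch-and-bound (BB) bounds reduce measured run times by orders of magnitude. See [7] for a survey and [8] for recent work on tractable special cases.

The authors of [1] ask how the bounding function should be chosen and how the resulting speed can be quantified. They also suggest that NP-hardness leaves little room for asymptotic improvement. Behind these points lies the question of how fast a global solver can be. NP-hardness does not distinguish $2^K$ from $K^K$ or $\eta^{-K}$. Nor does it say whether antennas matter, although MMP searches the same $K$-dimensional box for every number of receive antennas.

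In this paper, we answer this question for the weighted sum rate, up to the base of the exponential for single antennas and up to lower-order terms in the exponent for many receive antennas. The table omits factors polynomial in the input size and $\log(1/\eta)$.

| Network | Expected time (Sec. IV) | Excluded time (Sec. V) |
|---|---|---|
| Single antennas | $16^K$ | $2^{o(K)}$ |
| $M$ receive antennas | $(8\mu+8)^K$ | $\mu^{(1-\gamma)K}$ |
| $M$ transmit antennas | $(8\mu+4)^{3K}$ | $\mu^{(1-\gamma)K}$ |

The first lower bound assumes the exponential time hypothesis (ETH) and follows from the known reduction [2]. The other two assume its strong form (SETH) and hold for every fixed $M\ge M_0(\gamma)$ and for $M=K$. Both hypotheses are taken for randomized algorithms. The upper bounds follow from a general theorem, which is proved in Section III for the problem class of Section II.

The closest earlier algorithms come from computational algebra. If reciprocals are added as variables, the critical point method [9] yields a bound $(\mu+1)^{O(K)}$ with an unspecified constant. The best symbolic bit complexity bounds known to us are at least quadratic in the number of complex solutions, and these methods store all solutions at once [10], [11]. Homotopy continuation [12] treats one solution at a time, but its classical step bounds grow polynomially with the condition number [13]. Our bound is linear in the number of solutions and polynomial in the number of digits. Linearity is what makes the upper and lower bounds meet.

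Several ingredients are known. Random complex routes are standard [12], and the smoothing is of the type used in [14]. Step control by the nearest singularity appears in [15], and certified polynomial steps in [16]. The curvature of central paths of linear programs is averaged over many branches in [17]. Our lower bound builds receivers from span programs [18] and Shamir's threshold scheme [19].

*Notation:* Rates are in nats, $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_2$ is the Euclidean norm. Time is measured in bit operations. Each occurrence of $\mathrm{poly}$ denotes a fixed polynomial.

## II. Log-Polynomial Programming

We study the problem

$$\max_{x\in\mathcal D}\ f(x)=P_0(x)+\sum_{j=1}^{m_0}c_j\ln P_j(x), \tag{P}$$

$$\mathcal D=\{x\in[0,1]^n \mid P_j(x)\ge0,\ m_0<j\le m\}.$$

The real polynomials $P_1,\dots,P_m$ have degree at most $d\ge1$, and $P_0$ has degree at most $2d$. The rational weights $c_j$ may have either sign. No regularity of the optimum or of $\mathcal D$ is assumed.

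The *input size* is a number $L\ge n,m,d$ with the following properties.

- Each $c_j$ has at most $L$ bits, and $P_j\ge2^{-L}$ on $[0,1]^n$ for $1\le j\le m_0$.
- Each $P_j$ is computed by at most $L$ additions, subtractions, and multiplications.
- All intermediate polynomials have degree at most $L$, with $L$-bit numerators over a common $L$-bit denominator as coefficients.

The $P_j$ and their first derivatives can therefore be evaluated exactly in polynomial time, both at points and along polynomial curves with complex rational coefficients.

Let $\varepsilon,\eta\in(0,1)$. As in [1], a point $\bar x\in[0,1]^n$ is an *$(\varepsilon,\eta)$-approximate solution* if $P_j(\bar x)\ge-\varepsilon$ for $j>m_0$ and $f(\bar x)\ge f(x)-\eta$ for all $x\in\mathcal D$. If $m=m_0$, such a point is feasible and $\eta$-optimal. Put

$$b=L+\lceil\log_2(1/\varepsilon)\rceil+\lceil\log_2(1/\eta)\rceil,\qquad N=2^m(2d+2)^n.$$

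A positive number is called *moderate* if it lies between $2^{-\mathrm{poly}(b)}$ and $2^{\mathrm{poly}(b)}$. The moderate parameters below are powers of two that depend only on $b$.

## III. Global Solution of (P)

Let $\bar n=n+m+1$ and $y=(x,z,t)\in\mathbb C^{n}\times\mathbb C^m\times\mathbb C$. Define $\Phi:\mathbb C^{\bar n}\to\mathbb C^{\bar n}$ by

$$
\begin{aligned}
\Phi_i(y)&=x_i^{2d+2}-t\,x_i(1-x_i)\Big(\partial_iP_0+t\sum_{j=1}^{m_0}c_jz_j\,\partial_iP_j+\sum_{j>m_0}z_j\,\partial_iP_j\Big),\\
\Phi_{n+j}(y)&=z_j^2+t\,z_jP_j(x),\\
\Phi_{\bar n}(y)&=t,
\end{aligned}\tag{1}
$$

for $1\le i\le n$ and $1\le j\le m$. Its degree is at most $\bar d=2d+3$. Write $J=\det D\Phi$. A point is *regular* if $J\ne0$ there, and $\mathcal C=\Phi(\{J=0\})$ is the set of critical values.

The system describes a central path with barrier parameter $1/t$. Its fiber over $u^0=(1,\dots,1,0)$ consists of $N$ explicit points: each $x_i$ is a $(2d+2)$th root of unity, each $z_j$ is $\pm1$, and $t=0$. We will see that, for large $\Lambda$, every fiber over

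$$\mathcal U=\big[\tfrac12,\tfrac12+\tfrac1\Lambda\big]^n\times\big[1,1+\tfrac1\Lambda\big]^m\times\big[\Lambda,\Lambda+\tfrac1\Lambda\big]$$

contains an approximate solution of a feasible problem (P). The algorithm transports the first fiber to the second. The parameters $\Lambda$, $\delta$, and $S$ are fixed in Sections III-A, III-B, and III-D.

> **Algorithm 1: Continuation Algorithm for (P)**
>
> **Step 0 (Initialization).** Draw $u^1\in\mathcal U$ and $v\in([0,1]+\mathrm i[1,2])^{\bar n}$ uniformly and independently from grids of spacing $\delta$. Clear the incumbent and begin a new round.
>
> **Step 1 (Selection).** Take the next of the $N$ points of $\Phi^{-1}(u^0)$.
>
> **Step 2 (Continuation).** Follow this point by the certified steps of Section III-D while its image moves along the segments from $u^0$ to $v$ and from $v$ to $u^1$. If a step fails, or if the round has used more than $S$ steps, return to Step 0.
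>
> **Step 3 (Incumbent).** Approximate the $x$-part of the endpoint, take its real part, and clip it to $[0,1]^n$. If the constraints hold within $\varepsilon$, evaluate $f$ within $\eta/8$ and keep the point if its value is the best so far.
>
> **Step 4 (Termination).** If starting points remain, go to Step 1. Otherwise return the incumbent, or report $\mathcal D=\emptyset$ if there is none.

**Theorem 1.** *Algorithm 1 runs in expected time $2^m(2d+2)^n\,\mathrm{poly}(b)$ and uses $\mathrm{poly}(b)$ bits of memory. Whatever its random choices, its output is an $(\varepsilon,\eta)$-approximate solution of (P) or a correct report that $\mathcal D=\emptyset$.*

The proof occupies the rest of this section.

### A. The Final Fiber Contains a Solution

**Lemma 1.** *There is a moderate $\Lambda\ge4$ with the following property. If $\mathcal D\neq\emptyset$ and $f^\star=\max_{\mathcal D}f$, then every fiber over $\mathcal U$ contains a real point with $x\in(0,1)^n$, $f(x)\ge f^\star-\eta/2$, and $P_j(x)\ge-\varepsilon/2$ for $j>m_0$.*

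*Proof:* Fix $u\in\mathcal U$ and let $t=u_{\bar n}$. For real $\sigma$, let $\zeta_j(\sigma)$ be the positive root of $z^2+tz\sigma=u_{n+j}$. Define

$$\psi_j(\sigma)=t\int_1^\sigma\zeta_j\quad(j\le m_0),\qquad \psi_j(\sigma)=\int_0^\sigma\zeta_j\quad(j>m_0),$$

$$B_i(\sigma)=u_i\ln\sigma+(1-u_i)\ln(1-\sigma)+\sum_{l=1}^{2d+1}\frac{\sigma^l}{l}.$$

Then $\sigma(1-\sigma)B_i'(\sigma)=u_i-\sigma^{2d+2}$. The smooth function

$$\tilde f=P_0+\sum_{j=1}^{m_0}c_j\psi_j(P_j)+\sum_{j>m_0}\psi_j(P_j)+\frac1t\sum_{i=1}^nB_i(x_i)$$

tends to $-\infty$ at the boundary of the cube, so it has a maximizer $\tilde x\in(0,1)^n$. Set $z_j=\zeta_j(P_j(\tilde x))$. Multiplying $\partial_i\tilde f(\tilde x)=0$ by $t\tilde x_i(1-\tilde x_i)$ shows that $\Phi(\tilde x,z,t)=u$.

It remains to compare $\tilde f$ with $f$. Let $E$ denote any bound of the form $2^{\mathrm{poly}(L)}\Lambda^{-1/2}$. For $\sigma>0$,

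$$t\zeta_j(\sigma)=\frac{u_{n+j}-\zeta_j(\sigma)^2}{\sigma},\qquad \zeta_j(\sigma)\le\min\Big\{2,\frac2{t\sigma}\Big\}\le\frac2{\sqrt{t\sigma}}.$$

On the cube, this gives $|\psi_j(P_j)-\ln P_j|\le E$ for $j\le m_0$. For $j>m_0$, it gives $0\le\psi_j(P_j)\le E$ wherever $P_j\ge0$. For $\sigma\le0$, we have $t|\sigma|\le\zeta_j(\sigma)\le t|\sigma|+2$. Since $B_i\le2d+1$,

$$\tilde f(x)\le f(x)-\frac\Lambda2\sum_{j>m_0}\min\{0,P_j(x)\}^2+E. \tag{2}$$

Now clip an optimal point of (P) to $[1/\Lambda,1-1/\Lambda]^n$. At the resulting point, $B_i\ge-\ln\Lambda$ and each constraint is violated by at most $2^{\mathrm{poly}(L)}/\Lambda$. The same estimates show that $\tilde f\ge f^\star-E$ there, and hence $\tilde f(\tilde x)\ge f^\star-E$.

Together with (2) and $|f|\le2^{\mathrm{poly}(L)}$, this yields $f(\tilde x)\ge f^\star-E$ and $P_j(\tilde x)\ge-E$ for $j>m_0$. A moderate $\Lambda$ makes $E\le\min\{\varepsilon,\eta\}/2$. ∎

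### B. A Random Route Avoids the Critical Values

**Lemma 2.**

1. *For all $y$, $\|y\|\le2^{\mathrm{poly}(L)}(1+\|\Phi(y)\|)^{3d+1}$.*
2. *The distance from $u^0$ to $\mathcal C$ is at least $2^{-\mathrm{poly}(L)}$.*
3. *The set $\mathcal C$ is algebraic and lies in the zero set of a nonzero polynomial $Q$ of degree at most $e=\bar n^2\bar d^{\,\bar n}$.*
4. *Over the complement of $\mathcal C$, the map $\Phi$ is an $N$-sheeted covering. Any fiber that contains $N$ regular points contains no other point.*

*Proof:* 1) Put $X=\max\{1,\|x\|\}$ and $U=1+\|\Phi(y)\|$. The quadratic equations in (1) give $|z_j|\le2^{\mathrm{poly}(L)}UX^d$. The first $n$ equations then give $X^{2d+2}\le2^{\mathrm{poly}(L)}U^3X^{2d+1}$, and the claim follows.

2) Let $\Phi(y)$ be within a sufficiently small distance $2^{-\mathrm{poly}(L)}$ of $u^0$. By 1), all terms of (1) containing $t$ are small, and so are their derivatives in $(x,z)$. Thus $x_i^{2d+2}$ and $z_j^2$ lie within $1/2$ of $1$, and the Jacobian in $(x,z)$ is strictly diagonally dominant. Hence $J(y)\neq0$.

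3) By 1), $\Phi$ is proper, so it maps algebraic sets to algebraic sets. The polynomials of degree at most $\bar de$, taken modulo $J$, form a space of dimension at most

$$\bar n\bar d\binom{\bar de+\bar n-1}{\bar n-1}\le\bar n\bar d^{\,\bar n}\binom{e+\bar n-1}{\bar n-1}<\binom{e+\bar n}{\bar n}.$$

Therefore $J$ divides $Q\circ\Phi$ for some nonzero $Q$ of degree at most $e$.

4) A proper local homeomorphism is a finite covering. The complement of $\mathcal C$ is connected and contains $u^0$, so there are $N$ sheets.

Suppose that a fiber contains $N$ regular points and a further point $y'$. The polynomial $Q\circ\Phi$ is nonzero because $\Phi$ is open near regular points. So there are points $y''$ arbitrarily close to $y'$ with $\Phi(y'')\notin\mathcal C$. By the inverse function theorem, the fiber of such a $y''$ also has a point near each of the $N$ regular points. This gives $N+1$ points in one fiber of the covering, a contradiction. ∎

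**Lemma 3.** *There is a moderate $\delta<1/\Lambda$ such that, with probability at least $1/2$, both segments in Step 2 keep distance at least $\delta$ from $\mathcal C$.*

*Proof:* Let $u$ have independent random coordinates, each lying in any given disc of radius $2\bar ne\varrho$ with probability at most $\pi_0$. We first show that

$$\Pr[\,Q\text{ has a zero within distance }\varrho\text{ of }u\,]\le\bar n(e+1)^{\bar n+1}\pi_0. \tag{3}$$

Fix a partial derivative $R=\partial^\alpha Q$ and an index $i$, and condition on all coordinates except $u_i$. The inequality

$$|\partial_iR(u)|\le|R(u)|/(2\bar n\varrho)$$

is trivial if the resulting univariate polynomial is zero. Otherwise, it holds unless $u_i$ is within $2\bar ne\varrho$ of one of at most $e$ roots. It therefore holds for all $\alpha$ and $i$, except with the probability in (3).

In that event, $|\partial^\alpha Q(u)|\le(2\bar n\varrho)^{-|\alpha|}|Q(u)|$ for all $\alpha$. In particular, $Q(u)\ne0$. For $\|h\|\le\varrho$, Taylor's formula gives

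$$|Q(u+h)-Q(u)|\le(\exp(1/2)-1)|Q(u)|<|Q(u)|,$$

which proves (3).

The factor $\bar n(e+1)^{\bar n+1}$ is moderate. For $u^1$ and $\varrho\ge\delta$, we can take $\pi_0=O(\bar ne\varrho\Lambda)$. So there is a moderate $\delta_0<1$ such that, for any $\delta\le\delta_0/2$, both $u^0$ and $u^1$ are at distance at least $\delta_0$ from $\mathcal C$ with probability at least $3/4$. Condition on such a $u^1$.

The segments have length at most $2\Lambda$. Hence the points $(1-s)u^i+sv$ with $s\le s_0=\delta_0/(4\Lambda)$ are at distance at least $\delta_0/2$ from $\mathcal C$.

For fixed $s\ge s_0$, apply (3) with $\varrho=2\delta$. Since $v$ is complex, we can take $\pi_0=O((\bar ne\delta/s_0)^2)$. It suffices to do this for $O(\Lambda/\delta)$ values of $s$, spaced at most $\delta/(2\Lambda)$ apart. The total failure probability is at most $\delta$ times a moderate number that does not depend on $\delta$. A moderate $\delta$ makes it at most $1/4$. ∎

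### C. The Average Branch Sees Few Singularities

Consider a segment $u(s)=u'+s(u''-u')$, $0\le s\le1$, that satisfies the conclusion of Lemma 3. It has $N$ continuous lifts $y_1(s),\dots,y_N(s)$. Let $\rho_i(s)$ be the minimum of $1$ and the radius of convergence of $y_i$ at $s$. Then $\rho_i$ is $1$-Lipschitz, and $\rho_i\ge\delta'=\delta/(2\Lambda)$.

We will take steps of length proportional to $\rho_i$. The bound $\rho_i\ge\delta'$ alone would allow exponentially many steps per branch. However, a singularity slows down only the branches that meet there, and this gives a much better total.

**Lemma 4.**

$$\sum_{i=1}^N\int_0^1\frac{ds}{\rho_i(s)}\le N\Big(1+4\bar n\bar d(3d+1)\big(1+\ln(1/\delta')\big)\Big)=N\,\mathrm{poly}(b).$$

*Proof:* Let $s$ range over $\mathbb C$. Only finitely many values satisfy $u(s)\in\mathcal C$. Over the others, the solutions of $\Phi(y)=u(s)$ form an $N$-sheeted covering. It extends to a compact, possibly disconnected, Riemann surface $\mathcal X$ on which $s$ has degree $N$ [20, §8].

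By Lemma 2.1, the coordinates of $y$ are meromorphic on $\mathcal X$ and holomorphic over finite $s$. At each point over infinity, their pole order is at most $3d+1$ times that of $s$. The function $J(y)$ does not vanish identically on any component. Counted with multiplicity, it has at most $\bar n\bar d(3d+1)N$ poles, and equally many zeros.

Let $p\in\mathcal X$ be a ramification point with finite $s(p)$ and index $e_p\ge2$. Then $J(y(p))=0$, because distinct solutions merge at $y(p)$. In a local coordinate $\xi$ at $p$, let $a\ge1$ be the smallest vanishing order of a coordinate of $y-y(p)$. Since $J$ is a polynomial, $\operatorname{ord}_pJ\ge a$. Differentiating $\Phi(y)=u(s)$ gives

$$J(y)\,\frac{dy}{d\xi}=\operatorname{adj}(D\Phi(y))\,(u''-u')\,\frac{ds}{d\xi}.$$

Comparing orders yields $\operatorname{ord}_pJ+a-1\ge e_p-1$. Thus $e_p\le2\operatorname{ord}_pJ$, and summing over all such $p$ gives

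$$\sum_pe_p\le2\bar n\bar d(3d+1)N. \tag{4}$$

Fix $s\in[0,1]$ and suppose that $\rho_i(s)<1$. The branch $y_i$ defines a section of $\mathcal X$ over its disc of convergence. Along some radius of this disc, the section tends to a ramification point $p$. Otherwise, $y_i$ would extend across every boundary point. Assign $i$ to such a $p$, so that $\rho_i(s)=|s-s(p)|$.

At most $e_p$ branches are assigned to $p$. Indeed, distinct branches give distinct lifts of the final part of the segment from $s$ to $s(p)$, and only $e_p$ lifts end at $p$. Hence

$$\sum_{i=1}^N\frac1{\rho_i(s)}\le N+\sum_p\frac{e_p}{|s-s(p)|}.$$

Finally, $u(s(p))\in\mathcal C$, so $|s-s(p)|\ge\max\{\delta',|s-\operatorname{Re}s(p)|\}$. The integral of $1/|s-s(p)|$ over $[0,1]$ is therefore at most $2+2\ln(1/\delta')$. Now apply (4). ∎

### D. Certified Steps and Proof of Theorem 1

By Lemma 2.1, there is a moderate $\kappa$ that bounds every solution of $\Phi(y)=u$ with $\|u\|\le8\Lambda$. This covers $u(s)$ for all complex $|s|\le2$.

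On a segment as in Section III-C, each local inverse of $\Phi$ is holomorphic on the polydisc of radius $\delta$ around $u(s)$. Cauchy's estimate bounds its partial derivatives at $u(s)$ by $\kappa/\delta$. After enlarging $\kappa$, we may thus assume that $|J(y_i(s))|\ge1/\kappa$ for $0\le s\le1$.

By Cramer's rule, there is a moderate $\Gamma\ge4$ such that

$$\|D\Phi(Y)^{-1}\|\le\Gamma,\qquad \|I-D\Phi(Y)^{-1}D\Phi(y)\|\le\tfrac12$$

whenever $\|Y\|\le2\kappa$, $|J(Y)|\ge1/(2\kappa)$, and $\|y-Y\|\le1/\Gamma$.

Call a polynomial curve $Y(s)$ with complex rational coefficients *certified* on a real interval if, throughout that interval,

$$\|Y(s)\|\le2\kappa,\qquad|J(Y(s))|\ge\frac1{2\kappa},\qquad\|\Phi(Y(s))-u(s)\|\le\Gamma^{-3}. \tag{5}$$

After squaring, these are univariate polynomial inequalities over $\mathbb Q$. Sturm sequences decide them exactly in polynomial time.

Under (5), the map $y\mapsto y-D\Phi(Y(s))^{-1}(\Phi(y)-u(s))$ is a $1/2$-contraction of the ball of radius $1/\Gamma$ around $Y(s)$. This ball therefore contains exactly one solution of $\Phi(y)=u(s)$. The solution is regular, lies within $1/(2\Gamma)$ of $Y(s)$, and depends continuously on $s$. Iterating the contraction computes it to any number of digits in polynomial time. These conclusions hold on every route.

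A *step* from $s_0$ proceeds as follows.

1. Approximate the current solution, at least to within $1/(2\Gamma)$.
2. Compute an approximation $Y$ of its Taylor polynomial of degree $T$ at $s_0$.
3. Advance by the largest power of two $h\in[\delta'/4,1]$ for which $Y$ is certified on $[s_0,\min\{1,s_0+h\}]$.

Items 1 and 2 use a fixed word length $\mathrm{poly}(b)$. The step fails if a number overflows or no $h$ qualifies. By uniqueness in the ball, every successful step continues the current solution.

**Lemma 5.** *For a suitable $T=\mathrm{poly}(b)$, a step takes time $\mathrm{poly}(b)$. On a segment as in Section III-C, no step fails, and branch $i$ takes at most $1+5\int_0^1ds/\rho_i(s)$ steps.*

*Proof:* Let $\rho=\rho_i(s_0)$. The branch is bounded by $\kappa$ on the disc of radius $\rho$. Its $l$th Taylor coefficient is thus at most $\kappa\rho^{-l}$ in norm, and the truncation error for $|s-s_0|\le\rho/2$ is at most $\kappa2^{-T}$. Some $T=\mathrm{poly}(b)$ and some moderate coefficient accuracy therefore ensure (5) for every $h\le\rho/2$.

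Each Taylor coefficient is obtained from the earlier ones by comparing coefficients in $\Phi(y(s))=u(s)$ and solving a linear system with matrix $D\Phi(y(s_0))$. Each of these $T$ stages amplifies errors by at most a moderate factor. Hence a word length $\mathrm{poly}(b)$ suffices.

Every step except the last has length at least $\rho/4$. Since $\rho_i$ is $1$-Lipschitz, the integral of $1/\rho_i$ over that step is at least $1/5$. ∎

*Proof of Theorem 1:* Let $S=N\,\mathrm{poly}(b)$ be the total number of steps allowed by Lemmas 4 and 5 for two segments. Every round takes time $N\,\mathrm{poly}(b)$, and by Lemma 3 it is completed with probability at least $1/2$. Only the route, one branch, the incumbent, and a few counters are stored. This proves the time and memory bounds.

Consider any completed round. It has followed $N$ continuous paths of regular solutions from distinct starting points. Two such paths cannot meet, because the set of parameters where they agree is both open and closed. The endpoints are therefore $N$ distinct regular points. By Lemma 2.4, they form the entire fiber over $u^1$.

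If $\mathcal D\ne\emptyset$, one endpoint is the point of Lemma 1. A moderate accuracy in Step 3 changes its objective by at most $\eta/4$ and its constraints by at most $\varepsilon/2$, so it passes the constraint test. Comparing approximate objective values loses at most another $\eta/4$. If $\mathcal D=\emptyset$, either possible output is correct by definition. ∎

*Remark 1 (Polynomial Optimization):* For $m=0$, Theorem 1 maximizes a polynomial of even degree $D\ge2$ over a box in expected time $(D+2)^n\,\mathrm{poly}(b)$ and polynomial memory. ◊

*Remark 2 (Exact Feasibility):* Replace each constraint $P_j\ge0$ by $P_j\ge\varepsilon$. If some point satisfies the new constraints, the output is exactly feasible for (P), and no such point exceeds its value by more than $\eta$. ◊

## IV. Application Examples

Interference is treated as noise, and noise powers and power limits are normalized to one. The weights $w_k\ge0$ and all channel data are rational or complex rational. In this section and the next, $L$ is the length of the network description.

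### A. Weighted Sum Rates with Single Antennas

With nonnegative gains, the model of [1, Sec. IV-A] has the rates

$$r_k=\ln T_k-\ln I_k,\qquad I_k=1+\sum_{j=1}^K\beta_{kj}p_j,\qquad T_k=I_k+\alpha_kp_k.$$

Maximizing $\sum_kw_kr_k$ over $p\in[0,1]^K$ is an instance of (P) with $n=K$, $m=2K$, and $d=1$. A rational target $\theta_k$ for the signal-to-interference-plus-noise ratio (SINR) adds the constraint $T_k-(1+\theta_k)I_k\ge0$. Since $I_k\ge1$, Theorem 1 gives the following.

**Corollary 1.** *An $\eta$-optimal power allocation can be found in expected time $16^K\,\mathrm{poly}(L,\log(1/\eta))$ and polynomial memory. With SINR targets, which are then met within $\varepsilon$, the expected time is $32^K\,\mathrm{poly}(b)$.*

For comparison, consider the MMP bound of [1] on a box $[\underline p,\overline p]$,

$$\sum_kw_k\ln\Big(1+\frac{\alpha_k\overline p_k}{1+\beta_{kk}\overline p_k+\sum_{j\ne k}\beta_{kj}\underline p_j}\Big).$$

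Let $K$ be even and $w_k=\alpha_k=1$. For odd $k$, set $\beta_{kk}=1$ and $\beta_{k+1,k}=2$, and let all other $\beta_{kj}$ vanish. The even users cause no interference, so full power is optimal for them. Each pair then has the rates $g(p_k)$ and $\ln2-g(p_k)$, where $g(p)=\ln\frac{1+2p}{1+p}$. An entire face of dimension $K/2$ is optimal.

Since $g'\ge1/6$ on $[0,1]$, the bound on a box meeting this face exceeds the optimum by at least $\frac16\sum_{k\text{ odd}}(\overline p_k-\underline p_k)$. A box that can be pruned thus covers at most a fraction $(12\eta/K)^{K/2}$ of the face. Without a reduction step, BB with this bound needs at least $(K/(12\eta))^{K/2}$ boxes under every branching rule.

### B. Multiple Antennas at the Receivers or Transmitters

In a single-input/multiple-output (SIMO) network, transmitter $j$ reaches receiver $k$ through $h_{kj}\in\mathbb C^M$. With optimal receive filters, $r_k=\ln T_k-\ln I_k$, where

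$$T_k=\det\Big(\mathbf I+\sum_jp_jh_{kj}h_{kj}^{\mathrm H}\Big),\qquad I_k=\det\Big(\mathbf I+\sum_{j\ne k}p_jh_{kj}h_{kj}^{\mathrm H}\Big).$$

In a multiple-input/single-output (MISO) network, the variables are beamformers $v_k\in\mathbb C^M$ with $\|v_k\|_2\le1$, and

$$I_k=1+\sum_{j\ne k}|h_{kj}^{\mathrm H}v_j|^2,\qquad T_k=I_k+|h_{kk}^{\mathrm H}v_k|^2.$$

**Corollary 2.** *Let $\mu=\min\{M,K\}$. An $\eta$-optimal solution of the weighted sum rate problem can be found with polynomial memory. Up to a factor $\mathrm{poly}(L,\log(1/\eta))$, the expected time is $(8\mu+8)^K$ for SIMO networks and $(8\mu+4)^{3K}$ for MISO networks.*

*Proof:* The SIMO determinants are at least one on the cube. They have degree at most $M$ and are affine in each $p_j$, so their degree is at most $\mu$. They also have division-free programs of polynomial size [21]. Apply Theorem 1 with $n=K$, $m=2K$, and $d=\mu$.

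For MISO networks, we use a bounded version of the beamformer parametrization in [22]. Subtract $\vartheta\sum_k\|v_k\|_2^2$ from the objective, where $\vartheta=\eta/(4K)$. A maximizer of the new problem is $\eta/4$-optimal for the original one. Its Karush–Kuhn–Tucker conditions read

$$A_kv_k=\frac{w_k}{T_k}h_{kk}h_{kk}^{\mathrm H}v_k,\qquad A_k=\lambda_k\mathbf I+\sum_{j\ne k}q_jh_{jk}h_{jk}^{\mathrm H},$$

with $\lambda_k\ge\vartheta$ and $q_j=w_j(1/I_j-1/T_j)\in[0,w_j]$. If $v_k=0$, then $\lambda_k=\vartheta$. Otherwise, multiplying by $v_k^{\mathrm H}$ gives $\lambda_k\le w_k\|h_{kk}\|_2^2$.

If $M\le K$, let $\pi_k=\det A_k$. If $M>K$, write $A_k=\lambda_k\mathbf I+H\Delta H^{\mathrm H}$, where $\Delta$ is diagonal of size $K-1$, and let $\pi_k=\lambda_k\det(\lambda_k\mathbf I+\Delta H^{\mathrm H}H)$. In both cases, $\pi_k\ge\vartheta^\mu$. By Cramer's rule and the Woodbury identity, $\pi_kA_k^{-1}$ is a polynomial of degree at most $\mu-1$ in $(\lambda_k,q)$.

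After an irrelevant phase rotation, the maximizer therefore has the form

$$v_k=\sigma_k\pi_kA_k^{-1}h_{kk},\qquad 0\le\sigma_k\le w_k\|h_{kk}\|_2\,\vartheta^{-\mu}.$$

Optimize over $(\sigma,\lambda,q)$ in a rational box containing these ranges, subject to $\|v_k\|_2^2\le1$. After rescaling the box, this is an instance of (P) with $n=m=3K$ and $d=2\mu$. Solve it with tolerance $\eta/4$. Dividing the resulting beamformers by $1+\varepsilon$ restores feasibility at a loss of at most $2\varepsilon\sum_kw_k$, which we make at most $\eta/4$. ∎

### C. Global Energy Efficiency

Consider the ratio of $R(p)=\sum_kw_kr_k$ to the consumed power $W(p)=P_c+\phi^{\mathrm T}p$, with rational $P_c>0$ and $\phi\ge0$.

**Corollary 3.** *In single-antenna and SIMO networks, an $\eta$-optimal solution of $\max_{p\in[0,1]^K}R(p)/W(p)$ can be found within the time and memory bounds of Corollaries 1 and 2.*

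*Proof:* For given $\lambda\ge0$, maximize $R-\lambda W$ with tolerance $\eta'=\eta P_c/8$. This only adds a term $P_0$ to (P). Evaluate the objective at the returned point within $\eta'$.

If the estimate is at least $-2\eta'$, the point has $R/W\ge\lambda-3\eta/8$. Otherwise, $R-\lambda W<0$ everywhere, and the optimal ratio is below $\lambda$. The optimum lies in $[0,2^{\mathrm{poly}(L)}]$, so polynomially many bisection steps suffice. ∎

## V. A Matching Lower Bound

SETH [23] states that for every $\gamma>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. We assume this for bounded-error randomized algorithms.

**Theorem 2.** *Assume SETH and let $0<\gamma<1$. There is an $M_0$ such that, for every fixed $M\ge M_0$, the optimal weighted sum rate of $K$-user SIMO networks with $M$ antennas cannot be computed within additive error one in expected time $M^{(1-\gamma)K}\,\mathrm{poly}(L)$. For $M=K$, expected time $K^{(1-\gamma)K}\,\mathrm{poly}(L)$ is impossible. Both statements also hold for MISO networks.*

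The proof must store almost $\log_2M$ bits in each transmit power. The difficulty is that a receiver sees each transmitter through a single vector, so it effectively compares each power with only one threshold. We first describe what such receivers can test. We then store the bits in the order of the powers.

### A. Receivers That Test Threshold Patterns

Consider $W$ users with integer *levels* $\ell_j\in\{0,\dots,q\}$, where $q\le W$. A *condition* $(A,a,\theta)$, with $1\le a\le q$ and $1\le\theta\le|A|$, states that at least $\theta$ users in the set $A$ have level at least $a$. A *pattern* is a nonempty conjunction of conditions on disjoint sets.

Given a list of forbidden patterns, call $\ell$ *admissible* if it satisfies none of them. The zero vector is admissible. Let $V$ be the largest value of $\sum_j\ell_j$ over admissible vectors.

**Lemma 6.** *Suppose that the patterns are divided into $B$ batches. Within each batch, let the patterns involve disjoint sets of users and fewer than $M$ users in total. Then one can construct in polynomial time a SIMO network with $K=W+B$ users and $M$ antennas whose optimal weighted sum rate, known within one, determines $V$. The same holds for MISO networks.*

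*Proof:* Let $\tau$ be a large power of four. Each of the $W$ level users has weight one and an interference-free link with power gain $\tau^q$. Write its power as $p_j=\tau^{\xi_j-q}$, where $-\infty\le\xi_j\le q$.

For each batch, add a *checker* of weight $W$. Its transmitter reaches only antenna $0$ of its own receiver, with power gain $\tau^q$. Normalize its receive filter $\omega$ by $\omega_0=1$.

For each pattern of the batch, with conditions $(A_i,a_i,\theta_i)$, introduce polynomials $\varphi_i$ of degree less than $\theta_i$ subject to $\sum_i\varphi_i(0)=\omega_0$. Identify their free coefficients with separate entries of $\omega$. At most $M$ entries are needed. For $j\in A_i\subseteq\{1,\dots,W\}$, the value $\varphi_i(j)$ is an integer linear form in $\omega$. Use its coefficient vector, multiplied by $\tau^{(q-a_i+1)/2}$, as the channel from user $j$. This is well defined because $j$ occurs at most once in the batch. All remaining channels are zero.

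At transmit power $p$, the checker has SINR $p\tau^q/Z$, where

$$Z=\min_{\omega_0=1}\Big(\|\omega\|_2^2+\sum_{\text{patterns}}\ \sum_i\sum_{j\in A_i}\tau^{\xi_j-a_i+1}|\varphi_i(j)|^2\Big)\ge1.$$

Below, $C=2^{\mathrm{poly}(K)}$ is independent of $\tau$.

First let $\xi$ be an admissible integer vector. Each pattern has a failing condition $i$. Choose

$$\varphi_i(X)=\prod_{j\in A_i:\ \xi_j\ge a_i}(1-X/j),$$

and set the other polynomials of that pattern to zero. Every remaining power of $\tau$ in $Z$ has a nonpositive exponent, so $Z\le C$. With the checkers at full power, we find that the optimum is at least $(V+WBq)\ln\tau-\mathrm{poly}(K)$.

Now let $\xi$ be arbitrary. Let $e\ge0$ be the least number for which the vector $\ell_j=\max\{0,\lceil\xi_j-e\rceil\}$ is admissible. Since $\ell_j\ge a$ is equivalent to $\xi_j-a+1>e$, this least number exists and is at most $q$. Moreover,

$$\sum_j\max\{0,\xi_j\}\le V+We. \tag{6}$$

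If $e>0$, there is a pattern in which every condition $i$ has $\theta_i$ users with $\xi_j-a_i+1\ge e$. For any filter, some polynomial of this pattern has $|\varphi_i(0)|\ge1/W$. Lagrange interpolation at these $\theta_i$ users shows that one of them has $|\varphi_i(j)|^2\ge1/C$. Thus $Z\ge\tau^e/C$, and this checker has rate at most $(q-e)\ln\tau+\mathrm{poly}(K)$.

Every checker has rate at most $q\ln\tau+\ln2$, and level user $j$ has rate at most $\max\{0,\xi_j\}\ln\tau+\ln2$. The weighted loss $We\ln\tau$ of the affected checker cancels the term $We$ in (6). Hence the optimum equals

$$(V+WBq)\ln\tau\pm\mathrm{poly}(K). \tag{7}$$

Choosing $\tau=2^{\mathrm{poly}(K)}$ large enough proves the SIMO claim.

For the MISO claim, reverse all links. With unit noise and a common limit on the total power, a SIMO network and its reverse achieve the same SINR vectors [24]. In either network, replacing the individual limits by the total limit $K$ increases the optimum by at most $\sum_kw_k\ln K$, as one sees by dividing all powers by $K$. So (7) also holds for the reversed network. ∎

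### B. Proof of Theorem 2

Choose $k$ such that $k$-SAT has no algorithm with time $O(2^{(1-\gamma/2)\nu})$. The sparsification lemma [25] writes a formula as a disjunction of at most $2^{\gamma\nu/8}$ formulas of width at most $k$, in each of which every variable occurs in at most $c=c(k,\gamma)$ clauses. It takes time $2^{\gamma\nu/8}\mathrm{poly}(\nu)$. Consider one of these formulas.

Fix an integer $R$ with $\log_2(R+1)/R\le\gamma/8$. Let $q=2^g$, with $g$ large, and suppose that $M\ge qg^2$. Constants in $O(\cdot)$ may depend on $k$, $c$, and $R$.

*Blocks.* Greedily color the variables with $O(1)$ colors so that variables sharing a clause have different colors. Split each color class into blocks of $qg$ variables, padding with dummy variables. There are $n\le\nu/(qg)+O(1)$ blocks. Index the variables of a block by $(v,l)\in\{1,\dots,q\}\times\{1,\dots,g\}$. Give each block $q$ level users, so that

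$$W=nq\le\nu/g+O(q).$$

*Guesses.* For each block, enumerate the following data.

- A multiset of $q$ labels from $\{0,1\}^g$, attached to the users of the block. There are at most $4^q$ choices. Let $A_l$ be the set of users whose label has $l$th bit one.
- Integers $\beta(v,l)$ for the multiples $v\le q$ of $R$, with $\beta(0,l)=0$ and increments in $\{0,\dots,R\}$. There are at most $(R+1)^{qg/R}$ choices. For other $v$, put $\beta(v,l)=\beta(R\lfloor v/R\rfloor,l)$.

The total number of guesses is at most $2^{(2/g+\gamma/8)\nu+O(qg)}$.

*Patterns.* Within a block, let $S_v$ be the set of users with level at least $q+1-v$. The Boolean variable $(v,l)$ will be the parity of $|S_v\cap A_l|$. Forbid the following patterns.

1. For each block and each $v$: $|S_v|\ge v+1$.
2. For each block and each $(v,l)$, two separate patterns: $|S_v\cap A_l|\ge\beta(v,l)+R+1$, and $|S_v\setminus A_l|\ge v-\beta(v,l)+1$.
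3. For each clause, choose for each of its variables $(v,l)$ an integer $\chi\in[\beta(v,l),\beta(v,l)+R]$. For every choice whose parities falsify the clause, forbid the conjunction, over these variables, of $|S_v\cap A_l|\ge\chi$ and $|S_v\setminus A_l|\ge v-\chi$.

Omit conditions with a nonpositive threshold, and omit patterns in which a threshold exceeds the size of its set. Each remaining pattern retains at least one condition. Its sets are disjoint because the variables of a clause lie in different blocks.

*Correctness.* We claim that the formula is satisfiable if and only if some guess gives $V=nq(q+1)/2$.

The levels in a block sum to $\sum_v|S_v|$. For an admissible vector, type 1 bounds this sum by $q(q+1)/2$, with equality exactly when $|S_v|=v$ for all $v$. Suppose that equality holds in every block. Type 2 then confines $|S_v\cap A_l|$ to $[\beta(v,l),\beta(v,l)+R]$. Each pair of conditions in type 3 says precisely that $|S_v\cap A_l|=\chi$. Hence the parities satisfy every clause.

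Conversely, let $a(v,l)$ be a satisfying assignment, and put $a(0,l)=0$. In each block, give the $v$th user level $q+1-v$ and the label with bits $a(v,l)\oplus a(v-1,l)$. Then $|S_v\cap A_l|\equiv a(v,l)\pmod2$. Guess these labels, and let $\beta$ record the true counts at multiples of $R$. The level vector is admissible and attains the stated sum.

*Size.* Each block takes part in $O(qg)$ patterns, and each pattern involves at most $k$ blocks. The $O(Wg)$ patterns can therefore be colored with $O(qg)$ colors so that patterns of equal color use different blocks.

A pattern involves at most $kq$ users, so a batch can hold $\lfloor(M-1)/(kq)\rfloor=\Omega(g^2)$ patterns of one color. Hence $B=O(qg+W/g)$, and Lemma 6 produces a network with

$$\frac\nu g\le K\le\Big(1+O\big(\tfrac1g\big)\Big)\frac\nu g+O(qg). \tag{8}$$

*Running time.* For fixed $M$, take the largest $g$ with $2^gg^2\le M$. Then $\log_2M=g+O(\log g)$. By (8), an algorithm with time $M^{(1-\gamma)K}\mathrm{poly}(L)$ decides all formulas and guesses in total time $2^{\lambda\nu}\mathrm{poly}(\nu)$, where

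$$\lambda\le\frac\gamma8+\frac\gamma8+(1-\gamma)+O\Big(\frac{\log g}{g}+\frac{qg^2}{\nu}\Big).$$

For sufficiently large $M$, and then sufficiently large $\nu$, this is below $1-5\gamma/8$. That contradicts the choice of $k$. Errors of a randomized solver can be suppressed by polynomially many repetitions.

For $M=K$, take the largest $g$ with $2^gg^4\le\nu$ and build the network with $qg^2$ antennas. By (8), $K\ge qg^3$, so we can add unused antennas until there are $K$. Also $\log_2K=g+O(\log g)$ and $qg^2\le\nu/g^2$. The same estimate for $\lambda$ applies. ∎

*Remark 3 (Single Antennas):* Given a graph on $K$ vertices, use unit weights, direct gains $\tau=2^{8K}$, and cross gains $2\tau$ along the edges, in the spirit of [2]. The users with SINR at least one form an independent set. If $\alpha$ is the independence number, the optimal sum rate thus lies between $\alpha\ln(1+\tau)$ and $\alpha\ln(1+\tau)+K\ln2$. ETH excludes computing $\alpha$ in time $2^{o(K)}$ [25], and hence also computing the sum rate within one. ◊

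## VI. Discussion

For weighted sum rates and global energy efficiency, the tolerance need not enter the exponential part of the running time, and polynomial memory suffices. Under SETH, the exponential part for the SIMO weighted sum rate is $M^{(1+o(1))K}$ as the fixed number $M$ of antennas grows, and $K^{(1+o(1))K}$ for $M=K$. The number of optimization variables alone therefore does not determine the difficulty.

These results also bear on the choice of bounding function raised in [1]. The tightest possible bound on a box is the maximum over that box, and Theorem 1 computes it for the objectives above at a cost polynomial in the number of digits. Theorem 2 limits what any choice can achieve. If an MMP solver constructs a representation that needs few iterations on the hard SIMO instances, then under SETH its remaining work must account for the full cost.

The results concern worst cases. The polynomial factor in Theorem 1 is large, and we make no claim that the algorithm outperforms MMP on small typical networks. The hard instances use two different weights and gains with $\mathrm{poly}(K)$ bits.

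Three questions remain open. The first is the best base for single antennas, where we obtain $16$. The second is the MISO exponent, which lies between $K$ and $3K$. The third is whether the weighted sum of individual energy efficiencies also admits a single-exponential algorithm. Its logarithms have nonconstant coefficients, so it is not an instance of (P).
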